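# Exact Pointwise Tests for Equality of Several Gaussian Covariance Functions: A Closed-Form F-Test and a Fixed-Sample Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Zhang (2016) compare $k$ covariance functions through a pointwise quasi $F$-statistic, because a true pointwise $F$-test is hard to define. For Gaussian samples, we construct in closed form a scale-invariant statistic that is exactly $F$-distributed wherever the $k$ covariance functions agree. It requires $k+1$ curves per group. We also show that, at two distinct time points, no scale-invariant, lower semicontinuous statistic can have this property if it is positive whenever the sample covariances differ. We then determine the cost of exactness for a fixed total sample size $n$, with at least $3k-2$ curves per group. Suppose the correlation between the two time points is $\rho$ in some groups and $-\rho$ in the others. As $\rho\to1$, the smallest type II error of a level-$\alpha$ test has order $(1-\rho)^{(n-k)/2}$. For possibly randomized tests whose null rejection probability is identically $\alpha$, it has order $(1-\rho)^{(n-k)/4}$. Against these alternatives, exactness therefore costs precisely half of the degrees of freedom, however unbalanced the design.

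## 1 Introduction

Many procedures for functional data start from a test carried out at each time point. In functional analysis of variance this is the pointwise $F$-test (Ramsay and Silverman 2005). For Gaussian curves with a common covariance function, its statistic has an $F$-distribution at every point where the group means agree. It can thus locate differences, and it can be integrated or maximized to give a global test.

Guo and Zhang (2016) carried this approach over to the equal-covariance function (ECF) problem. They remarked that a pointwise $F$-test is very difficult to define there, and used instead a ratio of sums of squares whose null distribution they obtained asymptotically. Other ECF tests, such as those of Guo, Zhou and Zhang (2016) and Cabassi et al. (2017), concern equality of the entire covariance functions. Tests for individual covariance entries, such as those of Cai, Liu and Xia (2013) and Sattler, Bathke and Pauly (2019), rest on large-sample approximations.

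This paper asks whether the quasi $F$-statistic can be replaced by an exact one, and what power is then attainable. The hypothesis that the covariance functions agree at $(s,t)$ leaves $2k$ variances and the common covariance unspecified, so the problem is of Behrens–Fisher type. Exact, or similar, tests for such problems were studied by Wijsman (1958) and Linnik (1968). Recent existence criteria for exact or unbiased tests are due to Zhang, Ramdas and Wang (2024) and McCormack (2025). To our knowledge, none of these works determines the best fixed-sample error rate of an exact test for the present problem.

We give a closed-form exact $F$-test, a lower bound for the type II error of every exact test, and a construction that attains the order of this bound. The main difficulty is that construction. Pairing curves across groups wastes the surplus curves of the larger groups, whereas attaining the bound requires every curve to contribute.

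Several of our tools are classical. The closed-form test combines the sum-and-difference device of Pitman (1939) and Morgan (1939) with the pairing idea of Scheffé (1943). The lower bound continues the power function to complex parameter values, as Linnik (1968) did to exclude regular similar tests in the Behrens–Fisher problem. Theorem 3 is a counterpart of his result. Correcting a test by an unbiased estimator of zero, obtained through integration by parts, goes back to Wijsman (1958).

Section 2 states the results and Section 3 evaluates them for some designs. All proofs are in the Appendix.

## 2 Main Results

Consider $k\ge2$ independent samples of curves $y_{ij}(t)$, $j=1,\dots,n_i$, with unknown mean functions $\eta_i$ and covariance functions $\gamma_i$. Put $n=\sum_i n_i$, $m_i=n_i-1\ge 1$ and $M=n-k$. The Helmert contrasts
$$z_{ij}(t)=\frac{y_{i1}(t)+\dots+y_{ij}(t)-j\,y_{i,j+1}(t)}{\sqrt{j(j+1)}},\qquad j=1,\dots,m_i,$$
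are in one-to-one linear correspondence with the residual curves. For Gaussian samples they are independent, with $z_{ij}\sim\mathrm{GP}(0,\gamma_i)$.

Fix two time points $s,t$ and write
$$(X_{ij},Y_{ij})=(z_{ij}(s),z_{ij}(t)),\qquad 
\Sigma_i=\begin{pmatrix}a_i&c_i\\c_i&b_i\end{pmatrix}=\begin{pmatrix}\gamma_i(s,s)&\gamma_i(s,t)\\\gamma_i(s,t)&\gamma_i(t,t)\end{pmatrix}.$$
The pointwise ECF hypothesis is
$$H_0(s,t):\ c_1=c_2=\dots=c_k, \tag{2.1}$$
with the variances $a_i,b_i$ unrestricted. We use the following conditions.

**Assumption A**

1. All curves are Gaussian.
2. The matrices $\Sigma_1,\dots,\Sigma_k$ are positive definite. In particular, $s\neq t$.
3. $n_i\ge 3k-2$ for every $i$.

Assumption A3 is needed only in Theorem 4. For two groups it asks for four curves in each.

We first define the new statistic. Let $m=\min_i m_i$, and let $\mathbf C$ be a $k\times(k-1)$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^T$. Define $\mathbf U\in\mathbb R^m$ and $\mathbf V\in\mathbb R^{m\times(k-1)}$ by their rows
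$$U_j=X_{1j}+\dots+X_{kj},\qquad \mathbf V_j=(Y_{1j},\dots,Y_{kj})\,\mathbf C .$$
With $\Pi$ the orthogonal projection onto the column space of $\mathbf V$, set
$$F^\circ(s,t)=\frac{\|\Pi\mathbf U\|^2/(k-1)}{\|\mathbf U-\Pi\mathbf U\|^2/(m-k+1)}. \tag{2.2}$$
This statistic is *scale-invariant*: it is unchanged when all $X_{ij}$ are multiplied by one positive constant and all $Y_{ij}$ by another.

**Theorem 1.** *Suppose that A1 and A2 hold and that $\min_i n_i\ge k+1$. Under (2.1), $F^\circ(s,t)\sim F_{k-1,\,m-k+1}$. If (2.1) fails, the upper-tail test at level $\alpha\in(0,1)$ has power greater than $\alpha$.*

The null distribution requires only positive variances, so it also holds for $s=t$. A Bonferroni correction on a finite grid therefore controls the familywise error in finite samples, whichever pointwise hypotheses are true. Like Scheffé's statistic, $F^\circ$ depends on the order of the curves, which must be chosen independently of the data.

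To study all possible tests, we describe a test by its acceptance probability $\psi\in[0,1]$, a measurable function of the pairs $(X_{ij},Y_{ij})$. The test has *level* $\alpha$ if $\mathrm E\psi\ge1-\alpha$ for all parameters satisfying A2 and (2.1). It is *exact* at level $\alpha$ if equality holds for all of them. A statistic with a parameter-free continuous null distribution gives an exact test at every level.

Fix the variances and signs $e_1,\dots,e_k\in\{-1,1\}$, not all equal. We consider the alternatives
$$H_1:\ c_i=e_i\,\rho\sqrt{a_ib_i},\quad i=1,\dots,k,\qquad 0<\rho<1, \tag{2.3}$$
and write $\beta_\rho(\psi)$ for the type II error $\mathrm E\psi$ under (2.3).

**Theorem 2.** *Suppose that A1 and A2 hold, and that $a_1=\dots=a_k$ and $b_1=\dots=b_k$ in (2.3). Every test that is exact at level $\alpha\in[0,1)$ satisfies*
$$\beta_\rho(\psi)\ \ge\ (1-\alpha)\Big(\frac{1-\rho}{1+\rho}\Big)^{M/4}. \tag{2.4}$$
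*Every level-$\alpha$ test satisfies the same inequality with exponent $M/2$.*

Using the residual curves at other time points does not help. Under a Gaussian alternative, each $z_{ij}$ is a linear function of $(X_{ij},Y_{ij})$ plus an independent process that vanishes at $s$ and $t$. Giving the pairs a null distribution, while keeping these processes, produces Gaussian curves that satisfy (2.1). Averaging a test over these processes thus reduces it to a test based on the pairs.

Theorem 2 explains the difficulty noted by Guo and Zhang (2016). Let $\hat\gamma_i$ and $\hat\gamma$ be the group and pooled sample covariance functions. The numerator of their statistic is a multiple of
$$\mathrm{SSB}(s,t)=\sum_{i=1}^k m_i[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2 .$$

**Theorem 3.** *Suppose that A1 and A2 hold. Let $F$ be a scale-invariant, lower semicontinuous, $[0,\infty]$-valued function of the pairs, defined where $\hat\gamma(s,s)\hat\gamma(t,t)>0$. Assume that $F>0$ whenever $\mathrm{SSB}(s,t)>0$. Then, for every sufficiently small $x>0$, the probability $P(F<x)$ is not a positive constant over (2.1). In particular, $F$ does not have one fixed $F$-distribution throughout (2.1).*

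This covers the quasi $F$-statistic, with $0/0$ read as $0$. It also covers every other scale-invariant ratio of SSB to a continuous nonnegative denominator. The statistic $F^\circ$ escapes because it can vanish when the sample covariances differ.

Our main result shows that both exponents in Theorem 2 are best possible.

**Theorem 4.** *Suppose that A1–A3 hold. Fix $\alpha\in(0,1)$, the sample sizes, and arbitrary variances and signs in (2.3). There are constants $0<C_1<C_2<\infty$ such that, for all $\rho\in(0,1)$,*
$$C_1(1-\rho)^{M/4}\le\inf_{\psi\text{ exact at level }\alpha}\beta_\rho(\psi)\le C_2(1-\rho)^{M/4}, \tag{2.5}$$
$$C_1(1-\rho)^{M/2}\le\inf_{\psi\text{ of level }\alpha}\beta_\rho(\psi)\le C_2(1-\rho)^{M/2}. \tag{2.6}$$
*Each upper bound is met by a test that does not depend on $\rho$. If $k=2$, $n_1=n_2$, $a_1=a_2$ and $b_1=b_2$, the test based on $F^\circ$ meets the upper bound in (2.5).*

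The general test behind (2.5) is randomized and is tailored to the signs and variances of the alternative. We have not optimized its constants, and its purpose is to establish the attainable order.

The gap between (2.5) and (2.6) is caused by exactness alone. Indeed, if $\psi$ attains the order (2.6) at a small level $\alpha'$, then so does $(1-\alpha)\psi$, and the null rejection probability of this test always lies in $[\alpha,\alpha+\alpha']$.

## 3 An Illustrative Example

Table 1 lists the exponent of $1-\rho$ in the type II error for two groups with common variances under (2.3). The exponent for $F^\circ$ is $m/2$, by Theorem 4 applied to the contrasts that it uses. The first row has the group sizes of the medfly data analyzed by Guo and Zhang (2016).

*Table 1: Exponents of $1-\rho$ in the type II error.*

| $[n_1,n_2]$ | Test based on $F^\circ$ | Best exact test | Best level-$\alpha$ test |
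|---|---|---|---|
| $[33,33]$ | 16 | 16 | 32 |
| $[20,30]$ | 9.5 | 12 | 24 |
| $[4,30]$ | 1.5 | 8 | 16 |

The last row shows the role of the unpaired curves. With only four curves in the first group, each further curve in the second still raises the best exact exponent by $1/4$.

## Appendix

Throughout, $C$ denotes a finite constant that does not depend on $\rho$ and may change from line to line. For nonzero vectors, write $r(\mathbf x,\mathbf y)=\mathbf x^T\mathbf y/(\|\mathbf x\|\|\mathbf y\|)$. Let
$$R=r\big((X_{ij}),(e_iY_{ij})\big),$$
computed from all $M$ pairs.

**Lemma 1.** *Let $\mathbf x,\mathbf y\in\mathbb R^d$ consist of $d$ independent centered normal pairs with unit variances and correlation $\rho\in(0,1)$. For fixed $\tau<1$ and $\kappa\ge0$,*
$$\mathrm E\big[1\{r(\mathbf x,\mathbf y)\le\tau\}\,(\|\mathbf x\|^2+\|\mathbf y\|^2)^\kappa\big]\le C(1-\rho)^{d/2+\kappa}.$$

*Proof.* We may take $\tau\ge0$. On the event in question,
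$$\|\mathbf x-\mathbf y\|^2\ge(1-\tau)(\|\mathbf x\|^2+\|\mathbf y\|^2)\ge\tfrac12(1-\tau)\|\mathbf x+\mathbf y\|^2 .$$
The vector $\mathbf x+\mathbf y$ is independent of $\mathbf x-\mathbf y$, and its density is bounded uniformly in $\rho$. Conditioning on $\mathbf x-\mathbf y$ bounds the expectation by $C\,\mathrm E\|\mathbf x-\mathbf y\|^{d+2\kappa}$. Since $\mathbf x-\mathbf y\sim N(0,2(1-\rho)\mathbf I_d)$, the claim follows. ∎

**Proof of Theorem 1.** The rows $(U_j,\mathbf V_j)$ are i.i.d. centered normal vectors, with
$$\mathrm{Cov}(\mathbf V_j)=\mathbf C^T\mathrm{diag}(b_1,\dots,b_k)\mathbf C>0,\qquad \mathrm{Cov}(U_j,\mathbf V_j)=(c_1,\dots,c_k)\mathbf C .$$
Hence $\mathbf V$ has rank $k-1$ almost surely, and $\mathbf U\mid\mathbf V\sim N(\mathbf V\boldsymbol\theta,\sigma^2\mathbf I_m)$ with $\sigma^2>0$. Here $\boldsymbol\theta=0$ if and only if (2.1) holds. Given $\mathbf V$, the statistic (2.2) has the $F_{k-1,m-k+1}$ distribution with noncentrality $\|\mathbf V\boldsymbol\theta\|^2/\sigma^2$. Upper tail probabilities increase strictly with the noncentrality, so both claims follow. ∎

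**Proof of Theorem 2.** A common rescaling preserves (2.1), so we take $a_i=b_i=1$ in (2.3). Put $\varepsilon=1-\rho$ and
$$A_{ij}=(X_{ij}+e_iY_{ij})/\sqrt2,\qquad B_{ij}=(X_{ij}-e_iY_{ij})/\sqrt2 .$$
Under (2.3) these variables are independent, with variances $1+\rho$ and $\varepsilon$ respectively. Let $\bar\psi(\mathbf A)\in[0,1]$ be the average of $\psi$ over the $B_{ij}$.

Now keep the law of the $B_{ij}$, and give $A_{ij}$ the variance $\varepsilon+e_iz$, where $-\varepsilon<z<\varepsilon$. Then $c_i=z/2$ for every $i$, so (2.1) holds. The acceptance probability is
$$H(z)=\int_{\mathbb R^M}\bar\psi(\mathbf A)\prod_{i=1}^k[2\pi(\varepsilon+e_iz)]^{-m_i/2}\exp\Big\{-\frac{\sum_jA_{ij}^2}{2(\varepsilon+e_iz)}\Big\}\,d\mathbf A .$$
On the complex strip $|\mathrm{Re}\,z|<\varepsilon$, each $1/(\varepsilon+e_iz)$ has positive real part. The integral converges locally uniformly there and, with principal branches, defines a holomorphic function. If $\psi$ is exact, then $H=1-\alpha$ on the real segment, and hence on the whole strip.

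Take $z=\sqrt{-1}\,\sqrt{2\rho\varepsilon}$. For every $i$,
$$|\varepsilon+e_iz|^2=\varepsilon(1+\rho),\qquad \mathrm{Re}\,\frac1{\varepsilon+e_iz}=\frac1{1+\rho}.$$
The modulus of the product in $H(z)$ is therefore $[(1+\rho)/\varepsilon]^{M/4}$ times the density of $\mathbf A$ under (2.3). Thus
$$1-\alpha=|H(z)|\le[(1+\rho)/\varepsilon]^{M/4}\beta_\rho(\psi).$$
For a level-$\alpha$ test, comparing the densities at $z=0$ gives $1-\alpha\le H(0)\le[(1+\rho)/\varepsilon]^{M/2}\beta_\rho(\psi)$. ∎

**Proof of Theorem 3.** By scale invariance we work on the compact set $\sum X_{ij}^2=\sum Y_{ij}^2=1$. There, $R=1$ means that $Y_{ij}=e_iX_{ij}$ for all $i,j$, so that $\hat\gamma_i(s,t)=e_i\sum_jX_{ij}^2/m_i$. These numbers are not all zero and both signs $e_i$ occur, so they are not all equal. Hence $F>0$ on $\{R=1\}$.

By lower semicontinuity, $F>x_0$ on $\{R=1\}$ for some $x_0>0$. The compact set $\{F\le x_0\}$ is then contained in $\{R\le\tau\}$ for some $\tau<1$. For $0<x\le x_0$, let $\psi=1\{F<x\}$. Under (2.3) with unit variances, Lemma 1 gives $\beta_\rho(\psi)\le C(1-\rho)^{M/2}$. If $\mathrm E\psi$ were a positive constant over (2.1), this would contradict (2.4) as $\rho\to1$. ∎

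The next lemma contains the main construction. We write $\Gamma(p,\lambda)$ for the gamma distribution with shape $p$ and scale $\lambda$.

**Lemma 2.** *Let $0<p<q$, $p+q>1$, $\nu>0$ and $\alpha\in(0,1)$. There are a measurable function $\psi:(0,\infty)^3\to[0,1]$ and a constant $C$ with the following properties, where $S_1\sim\Gamma(p,\lambda_1)$ and $S_2\sim\Gamma(q,\lambda_2)$ are independent.*

*(a) If $S_0\sim\Gamma(\nu,\lambda_1+\lambda_2)$ is independent of $(S_1,S_2)$, then $\mathrm E\psi(S_0,S_1,S_2)=1-\alpha$ for all $\lambda_1,\lambda_2>0$.*

*(b) If $\lambda_1=\lambda_2=\lambda$, then $\mathrm E\psi(s_0,S_1,S_2)\le C(s_0/\lambda)^{(p+q)/2}$ for all $s_0,\lambda>0$.*

*Proof.* **Step 1: reduction to $p+q\le2$.** Let $d=\lceil(p+q)/2\rceil$, so that $1<(p+q)/d\le2$. Using independent symmetric Dirichlet weights, split each of $S_0,S_1,S_2$ into $d$ independent gamma variables with the same scale and $1/d$ of the shape.

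Suppose the lemma holds for the shapes $(p/d,q/d,\nu/d)$ and acceptance probability $(1-\alpha)^{1/d}$. Apply it to each of the $d$ triples, multiply the resulting functions, and average over the weights. Property (a) follows by independence. So does (b), on conditioning on the pieces of $s_0$, each of which is at most $s_0$.

We may therefore assume $1<p+q\le2$. Then $p<1$ and $\delta=(q-p)/2\in(0,1)$.

**Step 2: a change of variables.** Our function will depend only on $W_1=S_1/S_0$ and $W_2=S_2/S_0$. In proving (a) we may thus assume $\lambda_1+\lambda_2=1$. With $N=p+q+\nu$, the density of $(W_1,W_2)$ is a parameter-free constant times
$$\lambda_1^{-p}\lambda_2^{-q}\,W_1^{p-1}W_2^{q-1}(1+W_1/\lambda_1+W_2/\lambda_2)^{-N}.$$
Define $T_1,T_2>0$ by
$$W_1=T_1(1+T_2),\qquad W_2=T_2(1+T_1).$$
This is a bijection of $(0,\infty)^2$, since $T_2$ is the unique positive root of $T_2(1+T_2+W_1-W_2)=W_2$ and $T_1=W_1/(1+T_2)$. Its Jacobian is $1+T_1+T_2$. Because $\lambda_1+\lambda_2=1$,
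$$1+W_1/\lambda_1+W_2/\lambda_2=(1+T_1/\lambda_1)(1+T_2/\lambda_2).$$

Write $\bar T_j=1+T_j$ and
$$h=c_h\,\frac{\bar T_1^{\,1-q}\,\bar T_2^{\,1-p}}{1+T_1+T_2}.$$
For a suitable constant $c_h$, depending only on $p,q,\nu$, the product of $h$ and the density of $(T_1,T_2)$ equals
$$\frac{T_1^{p-1}(1+T_1/\lambda_1)^{-N}}{\lambda_1^p\,\mathrm B(p,q+\nu)}\cdot\frac{T_2^{q-1}(1+T_2/\lambda_2)^{-N}}{\lambda_2^q\,\mathrm B(q,p+\nu)}. \tag{A.1}$$
This is a probability density, and we write $\mathrm E_hg=\mathrm E(hg)$ for its expectation. Under (A.1), $T_1$ and $T_2$ are independent and distributed as $\lambda_1G_p/G_{q+\nu}$ and $\lambda_2G_q/G_{p+\nu}$. Here the $G$'s are independent unit-scale gamma variables with the indicated shapes.

Finally, $1+T_1+T_2\ge\max(\bar T_1,\bar T_2)$. Considering the two orderings of $\bar T_1,\bar T_2$ gives
$$h\le c_h\max(\bar T_1,\bar T_2)^{-\mu},\qquad \mu=\min(p,\,p+q-1)>0. \tag{A.2}$$

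**Step 3: a correction that preserves the mean.** Put $u=T_2/\bar T_1$. For all large $L$ we construct a function $\varphi_L$ of $(T_1,T_2)$, free of $\lambda_1,\lambda_2$, such that
$$\mathrm E_h\varphi_L=1,\qquad 0\le\varphi_L\le C_0\min(1,L/u), \tag{A.3}$$
with $C_0$ independent of $L$. Moreover, $\varphi_L\to1$ uniformly on bounded sets as $L\to\infty$.

Let $D_j=T_j\,\partial/\partial T_j$ and define the operators
$$\mathcal A_1=p+D_1,\quad \mathcal B_1=T_1(q+\nu-1-D_1),\quad \mathcal A_2=q+D_2,\quad \mathcal B_2=T_2(p+\nu-1-D_2).$$
For a smooth function $f$,
$$\frac{\partial}{\partial T_1}\Big[T_1^p(1+T_1/\lambda_1)^{1-N}f\Big]=T_1^{p-1}(1+T_1/\lambda_1)^{-N}\big(\mathcal A_1f-\mathcal B_1f/\lambda_1\big),$$
and the analogous identity holds in $T_2$. So $\mathrm E_h\mathcal B_jf=\lambda_j\mathrm E_h\mathcal A_jf$ whenever both integrands are bounded and the boundary terms vanish.

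Let $\partial=u\,d/du$. Let $K(u)$ be smooth and zero for $u\le1$, with $K$, $\partial K$ and $\partial^2K$ bounded, and put $g=K(u)/T_2$. On functions of $u$ we have $D_2=\partial$ and $D_1=-w\partial$, where $w=T_1/\bar T_1\in(0,1)$. Therefore
$$\begin{aligned}
\mathcal A_1\mathcal B_2g&=(p-w\partial)(p+\nu-\partial)K,\\
\mathcal B_1\mathcal A_2g&=(T_1/T_2)\,(q+\nu-1+w\partial)(q-1+\partial)K,\\
\mathcal A_1\mathcal A_2g&=(1/T_2)\,(p-w\partial)(q-1+\partial)K .
\end{aligned} \tag{A.4}$$
The last two expressions are at most $Cu^{-1}(|K|+|\partial K|+|\partial^2K|)$ in absolute value. In particular, all three are bounded.

For fixed $T_2$, the function $\mathcal A_2g$ is bounded and vanishes for large $T_1$. For fixed $T_1$, the function $\mathcal A_1g$ vanishes for small $T_2$ and is $O(1/T_2)$, so its boundary term at infinity is $O(T_2^{-p-\nu})$. Both integrations by parts are thus valid. Operators with different subscripts commute, and so
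$$Z=(\mathcal A_1\mathcal B_2+\mathcal B_1\mathcal A_2-\mathcal A_1\mathcal A_2)g$$
satisfies $\mathrm E_hZ=(\lambda_2+\lambda_1-1)\,\mathrm E_h\mathcal A_1\mathcal A_2g=0$.

Fix a smooth function $\chi$ equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. For $L\ge2$, take
$$\omega=\frac{(u/L)^p}{1+(u/L)^p},\qquad J=(1-\omega)^{1/p},\qquad K=\chi\,(1-J),\qquad \varphi_L=1-\frac{Z}{p(p+\nu)} .$$
Then $\mathrm E_h\varphi_L=1$. We also have
$$\partial J=-\omega J,\qquad \partial^2J=[\omega^2-p\omega(1-\omega)]J,\qquad 0\le1-J\le\omega/p .$$
Hence $|K|+|\partial K|+|\partial^2K|\le C\omega$, with $C$ independent of $L$. It follows from (A.4) that $\varphi_L=1$ for $u\le1$, and that $\varphi_L=1+O(L^{-p})$ for $1\le u\le2$. For $u\ge2$, substitution in (A.4) gives
$$\varphi_L=J\Big[1+\frac{p\omega+w\omega\{\nu+(1+p)\omega\}}{p(p+\nu)}\Big]+O(\omega/u).$$

The remainder is negligible relative to $J$. Indeed, $\omega/(uJ)\le2^{1/p}(u/L)^p/u$ for $2\le u\le L$, and $\omega/(uJ)\le2^{1/p}/L$ for $u\ge L$. Both bounds are at most $2^{1/p}L^{-p}$, since $p<1$. The square bracket lies in $[1,1+C\omega]$, and $J\le\min(1,L/u)$. This proves (A.3) for large $L$. The uniform convergence follows because $\omega\to0$ uniformly when $u$ is bounded.

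**Step 4: adjusting the level.** Let $Q_0,Q_1,Q_2$ be independent beta variables with parameters $(\nu/2,\nu/2)$, $(\nu/2,q+\nu/2)$ and $(\nu/2,p+\nu/2)$. For $\ell>0$, with probabilities taken over these variables only, put
$$\Phi_\ell=P\{W_1\le\ell Q_0,\ W_2\le\ell(1-Q_0)\},\qquad \Psi_\ell=P(T_1\le\ell Q_1)\,P(T_2\le\ell Q_2).$$
The variables $S_0Q_0$ and $S_0(1-Q_0)$ are independent $\Gamma(\nu/2,1)$ variables, and so are $G_{q+\nu}Q_1$ and $G_{p+\nu}Q_2$. Consequently
$$\mathrm E\Phi_\ell=P(\lambda_1G_p\le\ell G_{\nu/2})\,P(\lambda_2G_q\le\ell G_{\nu/2})=\mathrm E_h\Psi_\ell. \tag{A.5}$$
As a function of $(T_1,T_2)$, $\Psi_\ell$ vanishes outside $(0,\ell]^2$ and tends to $1$ uniformly on bounded sets as $\ell\to\infty$.

Given $\eta\in(0,1)$, choose in turn:

- $\ell_0$ such that $h\le\eta$ outside $(0,\ell_0]^2$, which is possible by (A.2);
- $\ell\ge\ell_0$ such that $\Psi_\ell\ge1-\eta$ on $(0,\ell_0]^2$;
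- $L$ such that (A.3) holds and $|\varphi_L-1|\le\eta$ on $(0,\ell]^2$.

Define
$$\psi^*=(1-\eta)\Phi_\ell+h\,[\varphi_L-(1-\eta)\Psi_\ell].$$
By (A.3) and (A.5), $\mathrm E\psi^*=1$. The square bracket is nonnegative everywhere. It is at most $3\eta$ on $(0,\ell_0]^2$ and at most $C_0$ elsewhere. Hence $0\le\psi^*\le1+(3c_h+C_0)\eta$. Fix $\eta$ so small that $\psi=(1-\alpha)\psi^*\le1$. This function satisfies (a).

**Step 5: proof of (b).** The numbers $\ell$ and $L$ are now fixed. Put
$$\kappa=\frac{p+q}2,\qquad \delta'=\min(\delta,1-\delta)>0,\qquad \Lambda=\frac{\max(\bar T_1,\bar T_2)}{\min(\bar T_1,\bar T_2)} .$$
By (A.3), $\varphi_L\le C\min(1,\bar T_1/\bar T_2)$. Also $\bar T_1^{1-q}\bar T_2^{1-p}=(\bar T_1\bar T_2)^{1-\kappa}(\bar T_2/\bar T_1)^\delta$ and $1+T_1+T_2\ge(\bar T_1\bar T_2\Lambda)^{1/2}$. Therefore
$$h\varphi_L\le C(\bar T_1\bar T_2)^{1/2-\kappa}\Lambda^{-1/2-\delta'}.$$

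Let $W=W_1+W_2$ and $\xi=(W_1-W_2)/W$. The definition of $T_1,T_2$ gives $\bar T_1\bar T_2\le1+W\le2\bar T_1\bar T_2$ and $\bar T_1-\bar T_2=W\xi$. Since $\Lambda\ge1+(\bar T_1-\bar T_2)^2/(\bar T_1\bar T_2)$, we obtain, for $W\ge1$,
$$h\varphi_L\le CW^{1/2-\kappa}(1+W\xi^2/2)^{-1/2-\delta'} .$$

Now let $S_0=s_0$ and $\lambda_1=\lambda_2=\lambda$. Then $(1+\xi)/2\sim\mathrm{Beta}(p,q)$ is independent of $W$, and the density of $\xi$ is bounded on $[-1/2,1/2]$. Integrating separately over this interval and its complement shows that the last factor has conditional mean at most $CW^{-1/2}$. So $\mathrm E(h\varphi_L\mid W)\le CW^{-\kappa}$ for $W\ge1$. The same bound holds for $W<1$, because $h\varphi_L$ is bounded.

Finally, $\psi\le\Phi_\ell+h\varphi_L$ and $\Phi_\ell\le1\{W\le\ell\}\le(\ell/W)^\kappa$. Hence
$$\mathrm E\psi(s_0,S_1,S_2)\le Cs_0^\kappa\,\mathrm E(S_1+S_2)^{-\kappa}\le C(s_0/\lambda)^\kappa,$$
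where the negative moment is finite because $\kappa<p+q$. ∎

**Proof of Theorem 4.** *Reduction to unit variances.* Multiply $X_{ij}$ by $(b_i/a_i)^{1/4}$ and divide $Y_{ij}$ by the same number, using the variances of the alternative. This preserves (2.1), and both variances in group $i$ become $\sigma_i=\sqrt{a_ib_i}$.

For any positive definite $2\times2$ matrix $\Sigma$ and $\sigma\le\sigma'$, the $N(0,\sigma\Sigma)$ density is at most $\sigma'/\sigma$ times the $N(0,\sigma'\Sigma)$ density. Up to factors free of $\rho$, $\beta_\rho(\psi)$ is therefore bounded below by its value when all variances equal $\min_i\sigma_i$. It is likewise bounded above by its value when all equal $\max_i\sigma_i$. After a common rescaling, it suffices to treat unit variances. Both lower bounds then follow from Theorem 2.

*Upper bound in (2.6).* By Lemma 1, the test $\psi=1\{R\le\tau\}$ has the required error for any $\tau<1$. It remains to find a $\tau<1$ that gives level $\alpha$. Since $R$ is scale-invariant, every null distribution of $R$ arises from the compact parameter set
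$$\Theta=\Big\{a_i,b_i\ge0,\ \ \textstyle\sum_i a_i=\sum_i b_i=1,\ \ c^2\le\min_i a_ib_i\Big\},$$
where $c$ is the common covariance. On $\Theta$, $R$ is defined almost surely and its law is weakly continuous in the parameter. If no $\tau<1$ gave level $\alpha$, compactness and the portmanteau theorem would give a point of $\Theta$ with $P(R=1)\ge\alpha$.

We show that $P(R=1)=0$ on $\Theta$. If $c=0$, the vectors $(X_{ij})$ and $(e_iY_{ij})$ are independent, and the second has a covariance matrix of rank at least two. They are therefore almost surely not parallel. If $c\ne0$, choose $i$ with $e_ic<0$. The vector $(e_iY_{ij})_j$ is a negative multiple of $(X_{ij})_j$ plus independent isotropic normal noise, possibly zero. As $m_i\ge2$, it is almost surely not a positive multiple of $(X_{ij})_j$.

*Upper bound in (2.5) for two groups.* Let $e_1=1$, $e_2=-1$ and $m_1,m_2\ge3$. Put $U_j=X_{1j}+X_{2j}$ and $V_j=Y_{1j}-Y_{2j}$. These two variables are independent under (2.1). Under (2.3) they have variance $2$ and correlation $\rho$.

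If $m_1=m_2=m$, then $F^\circ=(m-1)r^2/(1-r^2)$ with $r=r(\mathbf U,\mathbf V)$. By Lemma 1, its type II error is at most $C(1-\rho)^{m/2}=C(1-\rho)^{M/4}$. With scale invariance, this also proves the last assertion of the theorem.

If $m_1\ne m_2$, let $\mathbf u=(U_1,U_2)^T$ and $\mathbf v=(V_1,V_2)^T$. With an independent uniform angle $\vartheta$, define
$$S_0=\tfrac12\big(\|\mathbf u\|^2+\|\mathbf v\|^2+2\|\mathbf u\|\|\mathbf v\|\cos\vartheta\big),$$
$$S_1=\tfrac12\sum_{j=3}^{m_1}(X_{1j}+Y_{1j})^2,\qquad S_2=\tfrac12\sum_{j=3}^{m_2}(X_{2j}-Y_{2j})^2 .$$
Under (2.1), $\mathbf u$ and $\mathbf v$ are independent and isotropic. The angle between them is thus uniform and independent of their lengths. So $S_0$ has the law of $\|\mathbf u+\mathbf v\|^2/2$, and $r(\mathbf u,\mathbf v),S_0,S_1,S_2$ are independent. Their distributions satisfy
$$S_0\sim\Gamma(1,\lambda_1+\lambda_2),\qquad S_i\sim\Gamma\big((m_i-2)/2,\ \lambda_i\big),\quad i=1,2,$$
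where $\lambda_1=a_1+b_1+2c>0$ and $\lambda_2=a_2+b_2-2c>0$.

The shapes of $S_1$ and $S_2$ are positive and unequal, and their sum is at least $3/2$. Lemma 2, with these two variables interchanged if necessary, gives a function $\psi_0$ with null mean $\sqrt{1-\alpha}$. Choose $\tau<1$ such that $r(\mathbf u,\mathbf v)\le\tau$ has null probability $\sqrt{1-\alpha}$, and set
$$\psi=1\{r(\mathbf u,\mathbf v)\le\tau\}\ \mathrm E_\vartheta\,\psi_0(S_0,S_1,S_2).$$
This test is exact at level $\alpha$.

Under (2.3), $S_1$ and $S_2$ have the common scale $2(1+\rho)$ and are independent of $(\mathbf u,\mathbf v,\vartheta)$. Also $S_0\le\|\mathbf u\|^2+\|\mathbf v\|^2$. With $\kappa=(m_1+m_2-4)/4$, Lemma 2(b) and then Lemma 1 give
$$\beta_\rho(\psi)\le C\,\mathrm E\big[1\{r(\mathbf u,\mathbf v)\le\tau\}(\|\mathbf u\|^2+\|\mathbf v\|^2)^\kappa\big]\le C(1-\rho)^{1+\kappa}=C(1-\rho)^{(m_1+m_2)/4}.$$

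*Upper bound in (2.5) for $k$ groups.* Choose a tree on the $k$ groups in which every edge joins groups of opposite signs. Each group meets at most $k-1$ edges, and $m_i\ge3(k-1)$ by A3. We can therefore distribute all $m_i$ pairs of group $i$ among its edges, with at least three for each edge.

On each edge, use the two-group test just constructed, with null acceptance probability $(1-\alpha)^{1/(k-1)}$. Let $\psi$ be the product of these acceptance functions. The factors use disjoint data and are independent, so $\psi$ is exact at level $\alpha$. Their type II errors multiply, and every pair is used once. Hence $\beta_\rho(\psi)\le C(1-\rho)^{M/4}$. ∎
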